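\documentclass[12pt]{article}
\usepackage{natbib,booktabs,bm,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\barK}{\overline{\mathbf{K}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\eps}{\varepsilon}
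\newcommand{\diag}{\operatorname{diag}}

\title{\bf An Elementary Proof of the Stationarity Bound for Sparsified Gromov-Wasserstein Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Spar-GW} algorithm of Li, Yu, Xu, and Meng approximates the Gromov-Wasserstein distance by a coupling with a random sparse support. Their main theorem bounds the stationarity gap of this coupling, using duality, matrix perturbation, and spectral concentration. We prove the theorem as stated in a few lines, from the fact that a column of the kernel matrix has length at most $\sqrt n$. The proof also exposes a defect: with fixed constants, the hypothesis on the kernel cannot hold for large $n$. If the condition number is allowed to grow, the bound survives unless the regularization is small, and a counterexample shows that it can then fail. We therefore also prove the bound derived in the original appendix under a satisfiable form of the hypothesis, namely the estimate on the scaling vectors that the original argument tries to deduce from it. This second proof consists of Jensen's inequality, the Cauchy-Schwarz inequality, and the expansion of a square. It is deterministic and allows any number of Sinkhorn steps.
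\end{abstract}

\section{Introduction}

Gromov-Wasserstein (GW) distance compares two distributions through the pairwise relations inside each of them \citep{memoli2011}, which makes it suitable for graphs and for point clouds in different spaces. A standard way to compute it is to linearize the quadratic objective repeatedly and to solve each linear problem by Sinkhorn scaling \citep{peyre2016,cuturi2013}. For $n$ points and a general ground cost, one linearization takes $O(n^4)$ time.

Sampling reduces this cost. \citet{kerdoncuff2021} sample slices of the cost tensor and analyze their method through a stationarity gap. \citet{li2023gw} instead restrict the coupling to $s$ random entries, and their Theorem~1 bounds the same gap for the resulting \textsc{Spar-GW} algorithm. We know of no other proof of that theorem. The closest results concern transport problems with a fixed kernel. \citet{li2023sink} use the same spectral hypothesis, to which the current arXiv version of their paper adds bounds on the oscillation of the dual potentials. For semi-relaxed transport, \citet{ouyang2026} assume instead that the kernel entries are bounded below. Another line of work allows inexact Sinkhorn steps in GW solvers, provided that each step is close to the dense one \citep{rioux2024,marks2026}.

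\begin{table}[t]
\caption{Ingredients of the proofs. The conditions are stated in Sections~\ref{sec:problem} and~\ref{sec:theory}.}
\label{tab:compare}
\centering\small
\begin{tabular}{llp{9.3cm}}
\toprule
Result & Condition & Tools\\
\midrule
\citet{li2023gw} & (H.3) & Entropic duality, perturbation of dual optima, the spectral bound of \citet{achlioptas2007}, entropic bias, smoothness estimates of \citet{kerdoncuff2021}\\
Theorem~\ref{thm:main} & (H.3) & The length of one column\\
Theorem~\ref{thm:repair} & (H.3$'$) & Jensen, Cauchy-Schwarz, expansion of a square\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Major contribution.}
We give a short proof of Theorem~1 of \citet{li2023gw}, with its hypotheses and constants unchanged. The proof is short because the statement is degenerate: its kernel condition forces the sampling term to be large, and is contradictory for fixed constants and large $n$. One might hope that the original argument proves more, namely a bound that is uniform in the constants. We show that such a bound is false. We then change the kernel condition and obtain the bound by a second short argument, which does not rely on any degeneracy. Neither proof uses an outside result beyond the inequalities in Table~\ref{tab:compare}. The gap criterion is taken from \citet{kerdoncuff2021}, and the idea of placing an assumption on the scaling vectors from \citet{li2023sink}. Our use of Jensen's inequality is the one familiar from the Gibbs variational principle.

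Section~\ref{sec:background} recalls the algorithm and the statement to be proved. Section~\ref{sec:theory} presents the results, and the Appendix contains their proofs.

\section{Background}\label{sec:background}

We write $\|\A\|_2$, $\|\A\|_F$, and $\sigma_{\min}(\A)$ for the spectral norm, Frobenius norm, and least singular value of an $n\times n$ matrix $\A$. Its condition number is $\|\A\|_2/\sigma_{\min}(\A)$. We put $\|\A\|_1=\sum_{i,j}|A_{ij}|$, so that $\|\A\|_1\le n\|\A\|_F$, and call $\|\A\|_1$ the mass of $\A$ when $\A$ is non-negative. Exponentials act entrywise, and $\one$ is the all-ones vector.

\subsection{Computational GW distance}

Let $\va,\vb$ be probability vectors of length $n$, and let $\Pi(\va,\vb)$ be the set of their couplings. For relation matrices $\C^X,\C^Y$ and a ground cost $\cL$, set $L_{ii'jj'}=\cL(C^X_{ii'},C^Y_{jj'})$ and
\[
\cC(\T)_{ij}=\sum_{i',j'}L_{ii'jj'}T_{i'j'},\qquad
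\cE(\T,\U)=\sum_{i,i',j,j'}L_{ii'jj'}T_{ij}U_{i'j'},\qquad
\cE(\T)=\cE(\T,\T).
\]
The GW distance is the minimum of $\cE$ over $\Pi(\va,\vb)$. The stationarity gap is
\[
G(\T)=\cE(\T)-\min_{\U\in\Pi(\va,\vb)}\cE(\T,\U).
\]
For symmetric relation matrices, $\cE(\T,\U)=\cE(\U,\T)=\sum_{i,j}\cC(\T)_{ij}U_{ij}$.

\subsection{Importance sparsification}

\textsc{Spar-GW} draws $s$ index pairs independently with probabilities $p_{ij}$, and collects them in a set $\cS$. Its default is $p_{ij}\propto\sqrt{a_ib_j}$, but our proofs allow other choices. The initial matrix $\tT^{(0)}$ equals $a_ib_j$ on $\cS$ and zero elsewhere. With entropic regularization $\eps>0$, iteration $r=0,\dots,R-1$ uses the kernels
\[
\barK^{(r)}=\exp\{-\cC(\tT^{(r)})/\eps\},\qquad
\widetilde K^{(r)}_{ij}=
\begin{cases}\overline K^{(r)}_{ij}/(sp_{ij})&\text{if }(i,j)\in\cS,\\0&\text{otherwise,}\end{cases}
\]
and returns $\tT^{(r+1)}=\diag(\vu)\tK^{(r)}\diag(\vv)$. The scaling vectors come from $H\ge1$ Sinkhorn steps
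\[
u_i\leftarrow a_i/(\tK^{(r)}\vv)_i,\qquad v_j\leftarrow b_j/(\tK^{(r)\top}\vu)_j,
\]
started at $\vv=\one$. We also allow \emph{exact scaling}, in which $\vu,\vv$ are chosen so that $\tT^{(r+1)}\in\Pi(\va,\vb)$. This is the setting of the original analysis. All statements refer to runs on which these steps are defined. In either case $\tT^{(0)}$ has mass at most one, and every later iterate has column sums $\vb$, hence mass one.

\subsection{Problem statement}\label{sec:problem}

\citet{li2023gw} work under five conditions, with positive constants $B,c_1,c_2,c_3,\epsilon$ and a constant $\alpha\in(1/2,1]$.
\begin{itemize}[noitemsep,leftmargin=3.5em]
\item[(H.1)] $\C^X$ and $\C^Y$ are symmetric.
\item[(H.2)] $0\le L_{ii'jj'}\le2B$ for all indices.
\item[(H.3)] Each $\barK^{(r)}$, $r\le R-1$, has spectral norm at least $n^\alpha/c_1$ and condition number at most $c_2$.
\item[(H.4)] $p_{ij}\ge c_3/n^2$ for all $i,j$.
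\item[(H.5)] $s\ge c_4n^{3-2\alpha}\log^4(n)$, where $c_4=8\log^4(2)/(c_3\log^4(1+\epsilon))$.
\end{itemize}
From now on we abbreviate
\[
\T=\tT^{(R-1)},\qquad \T'=\tT^{(R)},\qquad \K=\barK^{(R-1)},\qquad
\theta=c_1c_2\sqrt{\frac{n^{3-2\alpha}}{c_3s}},
\]
and $\vu,\vv$ denote the scaling vectors of the last iteration. Their Theorem~1 says that under (H.1)--(H.5), if $n>76$ and $R\exp(-16\log^4(n)/\epsilon^4)\to0$, then
\begin{equation}\label{eq:main}
G(\T)\le\frac{\cE(\T')-\cE(\T)}{2}+6\sqrt2(2+\epsilon)\,\eps\theta+\eps\log(n)+Bn^2\|\T'-\T\|_F^2
\end{equation}
holds with probability tending to one as $n\to\infty$.

Two points need care. First, (H.3) depends on the sample. We bound the probability that the conditions hold and \eqref{eq:main} fails, which proves the claim whether (H.3) is assumed surely or with probability tending to one. Second, the original proof ends with $\{\cE(\T)-\cE(\T')\}/2$ as the first term, opposite in sign to the printed statement. Theorem~\ref{thm:main} covers both.

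\section{Theoretical results}\label{sec:theory}

Our first result contains the original theorem.

\begin{theorem}\label{thm:main}
On every run that satisfies (H.1)--(H.5), the bound \eqref{eq:main} holds, with either sign of its first term, provided that
\[
\text{(a)}\quad\eps\ge\frac{B\sqrt s}{5n}\qquad\text{or}\qquad
\text{(b)}\quad n>(c_1c_2)^{2/(2\alpha-1)}.
\]
In particular, for fixed constants and any dependence of $\eps,s,R$ on $n$, the probability that (H.1)--(H.5) hold and \eqref{eq:main} fails is zero for all large $n$.
\end{theorem}

Both cases come from one consequence of (H.3), namely $c_1c_2\ge n^{\alpha-1/2}$. In case (b), no run satisfies the conditions. In case (a), the constants $c_1,c_2$ may depend on $n$, so (H.3) can be met whenever the kernels are invertible. For $s=O(n^{1+\delta})$ with $\delta<1$, this case eventually includes every $\eps$ that is constant or a negative power of $\log(n)$. Here, however, the bound is no better than $G(\T)\le2B$. The next result shows that (a) and (b) cannot both be dropped.

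\begin{proposition}\label{prop:false}
Let $\va=\vb=\one/n$, $p_{ij}=n^{-2}$, $s=\lceil n^{3/2}\rceil$, $\eps=n^{-5}$, and $R=3$, with exact scaling. There are relation matrices and a ground cost for which, with probability tending to one, (H.1)--(H.5) hold with
\[
B=\alpha=c_3=\epsilon=1,\qquad c_1=2e^4,\qquad c_2=4e^3n^{5/2},
\]
and \eqref{eq:main} fails for both signs of its first term.
\end{proposition}

Thus no proof can give \eqref{eq:main} with a failure probability that tends to zero uniformly in $c_2$. The original argument has a gap at this point. Its Lemma~1 uses $|\operatorname{tr}(\A\mathbf B)|\le\|\A\|_2|\operatorname{tr}(\mathbf B)|$ for $\mathbf B$ of rank one, which is false for $\mathbf B=\A^\top=\bm e_1\bm e_2^\top$. Together with the substitutions made in its Lemma~2, that step would give $|\vu^\top\A\vv|\le2c_2\|\A\|_2/\|\K\|_2$ for every perturbation $\A$. This estimate is equivalent to the second half of the following condition, which we use in place of (H.3).
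\begin{itemize}[leftmargin=3.5em]
\item[(H.3$'$)] $\|\K\|_2\ge n^\alpha/c_1$ and $\|\K\|_2\|\vu\|_2\|\vv\|_2\le2c_2$.
\end{itemize}
Once it is granted, duality and matrix concentration are no longer needed.

\begin{theorem}\label{thm:repair}
Let $n\ge1/c_3$. On every run that satisfies (H.1), (H.2), (H.3$'$), and (H.4),
\begin{equation}\label{eq:repair}
G(\T)\le\frac{\cE(\T)-\cE(\T')}{2}+\eps\theta+\eps\log(n)+Bn^2\|\T'-\T\|_F^2 .
\end{equation}
\end{theorem}

This is the inequality with which the original proof ends, with $6\sqrt2(2+\epsilon)$ improved to $1$. It needs neither (H.5) nor any restriction on $\eps$, $R$, or $H$. Since it is deterministic, it is not affected by the dependence of $\K$ on $\cS$, which arises because all iterations share one sample.

Every run satisfies (H.3$'$) for some $c_1,c_2$ that can be computed afterwards, and \eqref{eq:repair} is valid for those values. Unlike (H.3), the condition can also hold with fixed constants as $n\to\infty$; see Appendix~\ref{sec:example}. It remains an assumption on the run, and we do not claim that it is typical for small $\eps$. For consistency, a much weaker form is enough.

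\begin{corollary}\label{cor:consistency}
Consider runs with $n\to\infty$ and $\T\in\Pi(\va,\vb)$ that satisfy (H.1), (H.2), and (H.4) with fixed constants. If $\|\K\|_2\|\vu\|_2\|\vv\|_2\le n^{O(1)}$, $\eps\log(n)\to0$, and $n\|\T'-\T\|_F\to0$, then $G(\T)\to0$.
\end{corollary}

For comparison, Corollary~1 of \citet{li2023gw} asks for $\|\T'-\T\|_F=O(n^{-3/2-\eta})$ with $\eta>0$.

\section{Conclusion}

The stationarity theorem for \textsc{Spar-GW} follows from the length of one column of the kernel, and the same observation shows that the theorem is uninformative as stated. With the condition number replaced by the size of the scaling vectors, the bound has satisfiable hypotheses and a short deterministic proof. Bounding these vectors in advance for small $\eps$, from assumptions on the data alone, is a separate problem that we have not solved.

\appendix
\section{Technical details}

Theorem~\ref{thm:main} rests on the first lemma below, and Theorem~\ref{thm:repair} on the second. The two arguments are independent. Under (H.2), the iterates have mass at most one, so
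\begin{equation}\label{eq:range}
0<K_{ij}\le1,\qquad 0\le\cE(\T),\,\cE(\T')\le2B.
\end{equation}

\begin{lemma}\label{lem:column}
Conditions (H.2) and (H.3) imply $c_1c_2\ge n^{\alpha-1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, the first column $\K\bm e_1$ has length at most $\sqrt n$. Hence
\[
n^\alpha/c_1\le\|\K\|_2\le c_2\,\sigma_{\min}(\K)\le c_2\|\K\bm e_1\|_2\le c_2\sqrt n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:jensen}
Let $K_{\max}=\max_{i,j}K_{ij}$. Conditions (H.1), (H.2), and (H.4) imply
\begin{equation}\label{eq:jensen}
G(\T)\le\frac{\cE(\T)-\cE(\T')}{2}
+\eps\log\frac{n^2K_{\max}\|\vu\|_2\|\vv\|_2}{c_3\sqrt s}+Bn^2\|\T'-\T\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $T'_{ij}=u_iK_{ij}v_j/(sp_{ij})$ form a probability distribution on $\cS$, and $|\cS|\le s$. By Jensen's inequality, and then by (H.4) and Cauchy-Schwarz,
\[
\cE(\T,\T')=\eps\sum_{(i,j)\in\cS}T'_{ij}\log\frac1{K_{ij}}
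\le\eps\log\sum_{(i,j)\in\cS}\frac{u_iv_j}{sp_{ij}}
\le\eps\log\frac{n^2\|\vu\|_2\|\vv\|_2}{c_3\sqrt s}.
\]
Expanding $\cE(\T'-\T)$ by symmetry and bilinearity gives
\[
G(\T)=\frac{\cE(\T)-\cE(\T')}{2}+\cE(\T,\T')-\min_{\U\in\Pi(\va,\vb)}\cE(\T,\U)+\frac{\cE(\T'-\T)}{2}.
\]
The minimum is at least $\min_{i,j}\cC(\T)_{ij}=-\eps\log K_{\max}$. By (H.2), the last term is at most $B\|\T'-\T\|_1^2\le Bn^2\|\T'-\T\|_F^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
In case (b), Lemma~\ref{lem:column} shows that no run satisfies the conditions. In case (a), summing (H.4) gives $c_3\le1$, so Lemma~\ref{lem:column} gives $\theta\ge n/\sqrt s$. By \eqref{eq:range} and $G(\T)\le\cE(\T)$,
\[
G(\T)+\frac{|\cE(\T')-\cE(\T)|}{2}\le3B\le\frac{15\,\eps n}{\sqrt s}\le6\sqrt2(2+\epsilon)\,\eps\theta .
\]
The other two terms of \eqref{eq:main} are non-negative.
\end{proof}

The law of $\cS$ was not used, so the proof also covers the Poisson sampling scheme in the appendix of \citet{li2023gw}.

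\subsection{Proof of Theorem~\ref{thm:repair}}

\begin{proof}
Condition (H.3$'$) gives $\|\vu\|_2\|\vv\|_2\le2c_1c_2n^{-\alpha}$. Since $K_{\max}\le1$ and $n\ge1/c_3$, the argument of the logarithm in \eqref{eq:jensen} is at most $2\theta\sqrt{n/c_3}\le2\theta n$. Finally, $\log(2\theta)\le2\theta/e\le\theta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:consistency}}

\begin{proof}
Since $K_{\max}\le\|\K\|_2$, the middle term of \eqref{eq:jensen} is at most a constant times $\eps\log(n)$. The last term tends to zero. So does the first, because
\[
|\cE(\T)-\cE(\T')|=|\cE(\T-\T',\T+\T')|\le4B\|\T'-\T\|_1\le4Bn\|\T'-\T\|_F .
\]
As $\T$ is a coupling, we also have $G(\T)\ge0$.
\end{proof}

\section{Examples}

This section concerns only the scope of the hypotheses. The proofs above do not depend on it.

\subsection{Proof of Proposition~\ref{prop:false}}

We use the following theorem of \citet{sinkhorn1967}. If a non-negative $n\times n$ matrix $\A$, $n\ge2$, has no $k\times(n-k)$ zero submatrix with $1\le k<n$, then exactly one doubly stochastic matrix can be obtained from $\A$ by positive scalings of its rows and columns.

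\begin{proof}
The example has one cheap entry in the first row, which the sample is likely to miss. Let $w_{ij}$ be the indicator of $\{i=1,\,j\ne1\}$, let $d_{ij}$ be the indicator of $\{i\ne j\}$, and put
\[
L_{ii'jj'}=w_{ij}w_{i'j'}+\eps\,(d_{ij}+d_{ij'}+d_{i'j}+d_{i'j'})\in[0,2].
\]
This depends only on the unordered pairs $\{i,i'\}$ and $\{j,j'\}$. Take $\C^X=\C^Y$ to be a symmetric matrix that labels distinct unordered pairs by distinct numbers, and define $\cL$ on the labels by the formula above. Then (H.1), (H.2), (H.4), and (H.5) hold for large $n$.

We work on the event that $(1,1)\notin\cS$ and that $\cS$ meets every $k\times(n-k)$ submatrix with $1\le k<n$. Its complement has probability at most
\[
\frac{s}{n^2}+\sum_{k=1}^{n-1}\binom nk^2e^{-sk(n-k)/n^2}
\le\frac{s}{n^2}+2\sum_{1\le k\le n/2}\bigl(n^2e^{-s/(2n)}\bigr)^k\longrightarrow0 .
\]
On this event, all exact scalings exist and $|\cS|\ge n$. Fix $r$, let $m\in[1/n,1]$ be the mass of $\tT^{(r)}$, and let $\mu=\sum_{i,j}w_{ij}\widetilde T^{(r)}_{ij}$. Then
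\begin{equation}\label{eq:cost}
\cC(\tT^{(r)})_{ij}=\mu w_{ij}+\eps\,(md_{ij}+f_i+g_j)
\quad\text{for some }f_i\in(0,2],\ g_j\in(0,1].
\end{equation}

We first verify (H.3). All entries of $\barK^{(r)}$ are at most one, and those outside the first row are at least $e^{-4}$. Hence
\[
n\ge\|\barK^{(r)}\|_2\ge\one^\top\barK^{(r)}\one/n\ge n/(2e^4).
\]
Put $t_1=e^{-m-\mu/\eps}$, $t_i=e^{-m}$ for $i>1$, and $z_i=t_i/(1-t_i)$. By \eqref{eq:cost},
\[
\barK^{(r)}=\diag\bigl(e^{-f_i}(1-t_i)\bigr)\,(\I+\vz\one^\top)\,\diag(e^{-g_j}).
\]
Here $1-t_i\ge1-e^{-1/n}\ge1/(2n)$. The middle factor has inverse $\I-\vz\one^\top/(1+\one^\top\vz)$, whose norm is at most $1+\sqrt n\le2\sqrt n$. So the inverse of $\barK^{(r)}$ has norm at most $4e^3n^{3/2}$, and (H.3) holds with the stated constants.

For $r\ge1$, the iterate is a coupling whose $(1,1)$ entry vanishes, so $m=1$ and $\mu=1/n$. By \eqref{eq:cost}, the kernels $\tK^{(1)}$ and $\tK^{(2)}$ differ only by row and column scalings. Uniqueness gives $\tT^{(2)}=\tT^{(3)}$, that is, $\T=\T'$. Since $\theta=O(n^{9/4})$, the right-hand side of \eqref{eq:main} is $O(n^{-11/4})$ for either sign. On the other hand,
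\[
G(\T)\ge\cE(\T)-\cE(\T,\I/n)\ge n^{-2}-4\eps=n^{-2}-4n^{-5}.\qedhere
\]
\end{proof}

\subsection{Runs that satisfy the modified condition}\label{sec:example}

Take uniform marginals and sampling probabilities, any cost that satisfies (H.1) and (H.2), and fixed $B,\eps,H$. Let $s/(n\log n)\to\infty$ and $s/n^2\to0$. By Chernoff's bound and a union bound, with probability tending to one, each row and column contains between $s/(2n)$ and $2s/n$ elements of $\cS$.

Put $\chi=e^{2B/\eps}$. The entries of $\K$ lie in $[1/\chi,1]$, so $n/\chi\le\|\K\|_2\le n$, and the row and column sums of $\tK^{(R-1)}$ lie in $[n/(2\chi),2n]$. By induction, after $h$ Sinkhorn steps all entries of $n^2\vu$ and $\vv$ lie in $[(4\chi)^{-h},(4\chi)^h]$. Thus (H.3$'$) holds with $\alpha=1$, $c_1=\chi$, and $c_2=(4\chi)^{2H}$, none of which depends on $n$.

\end{document}
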